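# A Short Proof of Consensus for Networked Lagrangian Systems With Time-Varying Delay and Switching Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the consensus theorem of Wang, Ren, and Cheah for uncertain Lagrangian systems with reference dynamics of arbitrary order. The setting is theirs: bounded time-varying delays, switching graphs that jointly contain a spanning tree over bounded intervals, real negative design roots, and model terms bounded uniformly in the configuration. One change of coordinates and one contraction estimate, proved in full, replace the results on delayed consensus and differential cascades used in the original argument. The controller without relative velocities is covered for all gains. The controller with relative velocities requires a gain inequality, which holds if the systems share the velocity gain, as the original proof implicitly assumes. Whenever the inequality is violated, we construct a graph and delays for which consensus fails. The theorem is thus proved for exactly those gains for which it is true.

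## I. Introduction

Consensus of single integrators under switching directed topologies is well understood. Uniform joint connectivity yields consensus [2], and this persists under bounded communication delays [3]–[5] and is robust to disturbances [6]. Uncertain Lagrangian systems are harder, because the usual adaptive controller [7] differentiates a reference velocity, whereas switching weights and delayed signals need not be differentiable. Wang [8]–[10] removes this obstacle by generating the reference velocity dynamically. Designs for switching graphs without delay are given in [11], [12]. The main consensus theorem of Wang, Ren, and Cheah [1, Theorem 3] combines switching, time-varying delay, and reference dynamics of any order.

The only proof of that theorem known to us is the one in [1]. It treats the *derivative* $\dot s_i$ of the velocity tracking error as the input of a linear network. Convergence of the unforced network is taken from [3], and the input is handled by two propositions of [9], which cover inputs with bounded integral. A sequence of uniform continuity arguments is then needed to obtain $\dot s_i\to0$.

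In this paper, we choose coordinates in which the closed loop is a first-order averaging system driven by $s_i$ itself. The diameter of such a system obeys a contraction estimate with a short direct proof. Applying the estimate twice proves the theorem, for every order and both controllers at once. Besides basic facts on differential equations, the argument quotes only Barbalat's lemma. Theorems 1 and 2 of [1] follow as well. The theorems of [1, Sec. V], which concern other control problems, are not considered.

One correction to [1, Theorem 3] is unavoidable. As printed, it lets every system choose its own relative-velocity gain freely, and in this generality it is false. We prove it under the inequality (11) below. We then show that (11) is necessary if consensus is to hold for all admissible graphs, delays, and initial conditions.

Several ingredients have earlier sources. Factoring high-order dynamics into a chain of first-order stages is done in [1] and comes from work on integrator networks (see, e.g., [13], [14]). Using the tracking error itself as the input appears, for a different plant, in the proof of [1, Theorem 4]. We do not claim the statement of our Lemma 1 as new, in view of [2]–[6]. Its proof uses extrema over a delay window as in [3], [5], an allowance for the disturbance as in [6], and a counting argument familiar from compositions of rooted graphs [15]. Our contribution is the short complete argument and the exact range of gains.

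## II. Preliminaries

### A. Graph Theory

Let $w_{ij}(t)\ge0$, with $w_{ii}=0$, be the weight that system $i$ gives to system $j$. A positive weight defines an edge $(i,j)$. A *root* is a vertex to which every other vertex has a directed path. Having a root is the same as containing a directed spanning tree.

We call the weights *uniformly rooted* if they are measurable and bounded, and there are $L,\mu>0$ such that, for every $t\ge0$, the graph with edge set

$$
\Big\{(i,j):\int_t^{t+L}w_{ij}(\sigma)\,d\sigma\ge\mu\Big\} \tag{1}
$$

has a root.

In [1], the topology switches among finitely many weighted graphs with dwell time $T_D$. A subsequence of the switching instants divides $[0,\infty)$ into intervals of length at most some $L_0$, and the union of the graphs on each interval has a root. Such weights are uniformly rooted. Indeed, every window of length $L=2L_0$ contains one of these intervals, so we may take $\mu$ to be $T_D$ times the least positive weight. A fixed graph with a root is also uniformly rooted.

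The delays $T_{ij}=T_{ij}(t)$ are only assumed to be measurable, with $0\le T_{ij}\le\bar T$. This includes the bounded, piecewise uniformly continuous delays of [1].

### B. Equations of Motion of Lagrangian Systems

For $i=1,\dots,n$, the configuration $q_i\in\mathbb R^m$ obeys

$$
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=\tau_i. \tag{2}
$$

The model terms are continuous, $M_i$ is continuously differentiable, and the following hold.

*Property 1:* $M_i$ is symmetric and uniformly positive definite.

*Property 2:* $\dot M_i-2C_i$ is skew-symmetric.

*Property 3:* $M_i\dot\zeta+C_i\zeta+g_i=Y_i(q_i,\dot q_i,\zeta,\dot\zeta)\vartheta_i$, with a known continuous regressor $Y_i$ and an unknown constant vector $\vartheta_i$.

*Property 4:* $C_i$ and $Y_i$ are bounded, uniformly in $q_i$, when their other arguments range over a bounded set.

Properties 1–3 are listed in [1]. Boundedness of the model independently of $q_i$ is invoked within the proof of [1, Theorem 1], to infer $\dot s_i\in\mathcal L_\infty$ from equation (12) below. We state it for the regressor because that inference requires a bound on $Y_i(\hat\vartheta_i-\vartheta_i)$. We use it only at the same step.

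Differential equations are understood to hold almost everywhere. The initial data are continuous histories of $q_i,\dot q_i$ on $[-\bar T,0]$ and arbitrary controller states. We use Barbalat's lemma [16] in the following form: a locally absolutely continuous function in $\mathcal L_2$ with bounded derivative tends to zero.

### C. Delayed Averaging With an Input

Consider continuous functions $x_1,\dots,x_N:[-\bar T,\infty)\to\mathbb R$ that solve, for $t\ge0$,

$$
\dot x_a=\sum_b c_{ab}(t)\,[x_b(t-T_{ab})-x_a]+u_a. \tag{3}
$$

**Lemma 1:** *Let the weights $c_{ab}$ be uniformly rooted, and let the delays be measurable with values in $[0,\bar T]$. If $u$ is bounded, then all $x_a-x_b$ and $\dot x_a$ are bounded. If also $u\to0$, then they tend to zero.*

*Proof:* Let $A$ bound all the sums $\sum_b c_{ab}(t)$, and take $\mu\le1$ in (1). Put

$$
\sigma_k=k(\bar T+L),\qquad H=\sigma_N+\bar T,\qquad \delta=\tfrac12\mu^Ne^{-AH}.
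$$

Let $D(t)$ be the length of the smallest interval containing the values of all $x_a$ on $[t-\bar T,t]$. We claim that

$$
D(t+H)\le(1-\delta)D(t)+2\int_t^{t+H}|u|_\infty\,d\sigma,\qquad t\ge0. \tag{4}
$$

This suffices. The function $D$ is bounded on $[0,H]$, so (4) shows that it is bounded when $u$ is. If also $u\to0$, then $\limsup D\le(1-\delta)\limsup D$, so $D\to0$. Finally, $|x_a-x_b|\le D$ and $|\dot x_a|\le AD+|u_a|$.

By a shift of time, it is enough to prove (4) at $t=0$. Let $[\underline x,\overline x]$ be the interval defining $D(0)$, and set

$$
\rho(t)=\int_0^{\max\{t,0\}}|u|_\infty\,d\sigma,\qquad y_a^+=\overline x+\rho-x_a,\qquad y_a^-=x_a-\underline x+\rho.
$$

Each of the families $y=y^+$ and $y=y^-$ is nonnegative on $[-\bar T,0]$. Since $\rho$ is nondecreasing and $\dot\rho\ge|u_a|$, each satisfies

$$
\dot y_a\ge\sum_b c_{ab}\,[y_b(t-T_{ab})-y_a],\qquad t\ge0. \tag{5}
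$$

For $\varepsilon>0$, the functions $y_a+\varepsilon$ also satisfy (5). Up to the first time one of them vanishes, we have $\dot y_a\ge-A(y_a+\varepsilon)$ and hence $y_a+\varepsilon\ge\varepsilon e^{-At}$. So none ever vanishes, and letting $\varepsilon\to0$ gives $y_a\ge0$. By (5), the functions $v_a=e^{At}y_a$ then satisfy

$$
\dot v_a\ge\sum_b c_{ab}\,v_b(t-T_{ab})\ge0,\qquad t\ge0.
$$

Let $\mathcal G_k$ be the graph (1) of the weights $c_{ab}$ on the window $[\sigma_k+\bar T,\sigma_{k+1}]$. On this window $t-T_{ab}\ge\sigma_k$, so integration gives

$$
v_a(\sigma_{k+1})\ge\mu\,v_b(\sigma_k)\quad\text{for every edge }(a,b)\text{ of }\mathcal G_k. \tag{6}
$$

Consider the sets

$$
S_k^\pm=\{a:\ v_a^\pm(\sigma_k)\ge\mu^kD(0)/2\}.
$$

They are nondecreasing in $k$. Together they cover all vertices, because $v_a^+(0)+v_a^-(0)=D(0)$. Hence one of them contains a root of $\mathcal G_k$. If that set is not the whole vertex set, some edge of $\mathcal G_k$ enters it from outside, and by (6) it gains a vertex at step $k+1$. Thus $|S_k^+|+|S_k^-|$ starts at $N$ or more and increases strictly until one of the two sets is full. In particular, $S_N^+$ or $S_N^-$ is full.

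For the corresponding sign, $y_a\ge\delta D(0)$ on $[\sigma_N,H]$ for every $a$. For the other sign, $y_a\ge0$. Therefore all values of the $x_a$ on $[H-\bar T,H]$ lie in the interval $[\underline x-\rho(H),\overline x+\rho(H)]$ shortened at one end by $\delta D(0)$. This is (4). ∎

## III. Consensus of Networked Lagrangian Systems

### A. Adaptive Control With Reference Dynamics of Arbitrary Order

We first recall the controllers of [1]. Fix $\ell\ge1$ and positive constants $\kappa_{i,0},\dots,\kappa_{i,\ell-1}$, and write

$$
\prod_{r=0}^{\ell-1}(p+\kappa_{i,r})=\sum_{k=0}^{\ell}\alpha_{i,k}\,p^k.
$$

System $i$ receives from system $j$ a delayed copy of

$$
\eta_{ij}=q_j+\gamma_{ij}\dot q_j,\qquad\gamma_{ij}\ge0. \tag{7}
$$

It generates its reference velocity $z_i$ by

$$
\sum_{k=1}^{\ell}\alpha_{i,k}z_i^{(k)}+\alpha_{i,0}\dot q_i
=-\sum_j w_{ij}(t)\Big[\sum_{k=2}^{\ell}\alpha_{i,k}z_i^{(k-1)}+\alpha_{i,1}\dot q_i+\alpha_{i,0}q_i-\alpha_{i,0}\eta_{ij}(t-T_{ij})\Big]. \tag{8}
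$$

The two reference dynamics of [1, Theorem 3] are the cases $\gamma_{ij}=0$ and $\gamma_{ij}=1/\kappa_{i,0}$. With $s_i=\dot q_i-z_i$ and symmetric positive definite $K_i,\Gamma_i$, the control and adaptation laws are those of [7]:

$$
\tau_i=-K_is_i+Y_i(q_i,\dot q_i,z_i,\dot z_i)\hat\vartheta_i, \tag{9}
$$

$$
\dot{\hat\vartheta}_i=-\Gamma_iY_i^T(q_i,\dot q_i,z_i,\dot z_i)s_i. \tag{10}
$$

**Theorem 1:** *Assume Properties 1–4, uniformly rooted weights, and bounded measurable delays. Suppose that*

$$
\gamma_{ij}\,\min_r\kappa_{j,r}\le1 \tag{11}
$$

*for every pair with $w_{ij}\not\equiv0$. Then every solution of (2), (8)–(10) extends to $[0,\infty)$ and satisfies $q_i-q_j\to0$ and $\dot q_i\to0$ as $t\to\infty$, for all $i,j$.*

*Proof:* Let $\Delta\vartheta_i=\hat\vartheta_i-\vartheta_i$. By Property 3,

$$
M_i\dot s_i+C_is_i=-K_is_i+Y_i(q_i,\dot q_i,z_i,\dot z_i)\Delta\vartheta_i. \tag{12}
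$$

As in [7], Property 2 and (10) show that $V_i=\frac12s_i^TM_is_i+\frac12\Delta\vartheta_i^T\Gamma_i^{-1}\Delta\vartheta_i$ has derivative $-s_i^TK_is_i$. Thus $s_i\in\mathcal L_2\cap\mathcal L_\infty$ and $\Delta\vartheta_i\in\mathcal L_\infty$ on the maximal interval of existence.

*Change of coordinates.* With the numbers $\gamma_{ij}$ held fixed, (8) does not depend on the ordering of the $\kappa_{i,r}$. We reorder them so that $\kappa_{i,0}$ is the smallest. Then (11) says that $\lambda_{ij}=\gamma_{ij}\kappa_{j,0}\in[0,1]$. Write $p=d/dt$ and define, for $r=0,\dots,\ell$,

$$
P_{i,r}(p)=\prod_{h<r}\Big(1+\frac p{\kappa_{i,h}}\Big),\qquad x_{i,r}=q_i+\frac{P_{i,r}(p)-1}{p}\,z_i. \tag{13}
$$

The quotient is zero for $r=0$ and a polynomial of degree $r-1$ otherwise. So (13) is an invertible triangular transformation of $(q_i,z_i,\dots,z_i^{(\ell-1)})$. In particular, $x_{i,0}=q_i$ and $x_{i,1}=q_i+z_i/\kappa_{i,0}$, whence

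$$
\eta_{ij}=(1-\lambda_{ij})x_{j,0}+\lambda_{ij}x_{j,1}+\gamma_{ij}s_j. \tag{14}
$$

On $[-\bar T,0]$ we put $z_i=z_i(0)$, define $s_i,x_{i,0},x_{i,1}$ by the same formulas, and extend the other $x_{i,r}$ as constants. Then (14) holds there too.

For $r<\ell$, (13) gives both $\dot x_{i,r}=s_i+P_{i,r}(p)z_i$ and $\kappa_{i,r}(x_{i,r+1}-x_{i,r})=P_{i,r}(p)z_i$. Hence

$$
\dot x_{i,r}=\kappa_{i,r}(x_{i,r+1}-x_{i,r})+s_i,\qquad r<\ell. \tag{15}
$$

For $r=\ell$, we have $\alpha_{i,0}x_{i,\ell}=\alpha_{i,0}q_i+\sum_{k=1}^{\ell}\alpha_{i,k}z_i^{(k-1)}$. The left side of (8) is therefore $\alpha_{i,0}\dot x_{i,\ell}$, and its bracket is $\alpha_{i,0}[x_{i,\ell}-\eta_{ij}(t-T_{ij})]+\alpha_{i,1}s_i$. By (14),

$$
\dot x_{i,\ell}=\sum_jw_{ij}\big[(1-\lambda_{ij})x_{j,0}(t-T_{ij})+\lambda_{ij}x_{j,1}(t-T_{ij})-x_{i,\ell}\big]+u_i, \tag{16}
$$

where

$$
u_i=\sum_jw_{ij}\big[\gamma_{ij}s_j(t-T_{ij})-(\alpha_{i,1}/\alpha_{i,0})s_i\big].
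$$

The system (15), (16) is linear with bounded coefficients and bounded inputs, so its state cannot escape in finite time. Neither can $\dot q_i=z_i+s_i$ or $\hat\vartheta_i$, and the solution is global.

Each scalar component of (15), (16) has the form (3), with vertices $(i,r)$. Its weights are uniformly rooted. Indeed, on a window of length $L$, the edge from $(i,r)$ to $(i,r+1)$ has integrated weight $\kappa_{i,r}L$. Each edge $(i,j)$ of (1) gives an edge from $(i,\ell)$ to $(j,0)$ or $(j,1)$ with integrated weight at least $\mu/2$. So if $k^*$ is a root of (1), then $(k^*,\ell)$ is a root for the threshold $\min\{\mu/2,\,L\min_{i,r}\kappa_{i,r}\}$.

*Convergence.* The inputs are bounded, so Lemma 1 bounds all differences and first derivatives of the $x_{i,r}$. In particular,

$$
\dot q_i=\dot x_{i,0},\qquad z_i=\kappa_{i,0}(x_{i,1}-x_{i,0}),\qquad\dot z_i=\kappa_{i,0}(\dot x_{i,1}-\dot x_{i,0})
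$$

are bounded. By (12) and Properties 1 and 4, $\dot s_i$ is bounded, and Barbalat's lemma gives $s_i\to0$. Since the delays are bounded, all inputs of (15), (16) tend to zero. A second application of Lemma 1 gives $q_i-q_j=x_{i,0}-x_{j,0}\to0$ and $\dot q_i=\dot x_{i,0}\to0$. ∎

*Remark 1:* Condition (11) always holds for $\gamma_{ij}=0$. For $\gamma_{ij}=1/\kappa_{i,0}$, in the original ordering, it reads $\kappa_{i,0}\ge\min_r\kappa_{j,r}$. It therefore holds when the $\kappa_{i,0}$ are equal, whatever the other constants are. The proof in [1] uses this equality implicitly, since its Laplacian structure identifies the received signal $\dot q_j+\kappa_{i,0}q_j$ with the state $\dot q_j+\kappa_{j,0}q_j$. If the controller uses the sender's gain, $\gamma_{ij}=1/\kappa_{j,0}$, then (11) holds without any restriction.

### B. Adaptive Control With Twice Differentiable Reference Velocity

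Theorem 2 of [1] is the case $\ell=2$, $\{\kappa_{i,0},\kappa_{i,1}\}=\{\alpha,\beta\}$, $\gamma_{ij}=1/\alpha$ of Theorem 1, with $\alpha,\beta>0$. Here (11) is automatic. Theorem 1 of [1] uses the same gains on a fixed graph, with the reference dynamics

$$
\ddot z_i+(\alpha+\beta)\ddot q_i+\alpha\beta\dot q_i=-\sum_jw_{ij}\big[\ddot q_i+(\alpha+\beta)\dot q_i+\alpha\beta q_i-\alpha\beta\,\eta_{ij}(t-T_{ij})\big]. \tag{17}
$$

**Corollary 1:** *Assume Properties 1–4, a fixed graph with a root, and bounded measurable delays. Then the conclusion of Theorem 1 holds with (17) in place of (8), for $\gamma_{ij}=1/\alpha$ or $\gamma_{ij}=0$.*

*Proof:* Substituting $\ddot q_i=\dot z_i+\dot s_i$ turns (17) into (8) with the extra term $\alpha\beta e_i\dot s_i$ on the left, where $e_i=(\alpha+\beta+\sum_jw_{ij})/(\alpha\beta)$ is constant. Replace $x_{i,2}$ by $x_{i,2}+e_is_i$. Then (15) and (16) hold again, with their inputs changed by constant multiples of $s_i$. The rest of the proof is unchanged. ∎

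### C. Necessity of the Gain Condition

If (11) fails, the signal sent by one system overshoots its input. A time-varying delay can hold that signal at its peak and so sustain an oscillation.

**Theorem 2:** *Let $n\ge2$ and $\ell\ge1$, assume Properties 1–3, and suppose that $\gamma_{ij}\min_r\kappa_{j,r}>1$ for some $i\ne j$. Then there are a fixed weighted graph with a root, bounded periodic piecewise affine delays, and a solution of (2), (8)–(10) for which $\dot q_j\not\to0$.*

*Proof:* Number the systems so that $\gamma_{12}\min_r\kappa_{2,r}>1$, and choose $w>1/\gamma_{12}$. Let $w_{12}=w$ and $w_{i1}=w$ for $i\ge2$, with all other weights zero.

By Property 3, any solution of (8) with $z_i=\dot q_i$ solves the closed loop with $\hat\vartheta_i\equiv\vartheta_i$. We construct one in a single coordinate, keeping the others zero. The systems $i\ge3$ are then linear filters that influence no other system, so we may disregard them. For $\{i,j\}=\{1,2\}$, equation (8) becomes

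$$
(1+p/w)P_{i,\ell}(p)\,q_i=f_i,\qquad f_i(t)=\eta_{ij}(t-T_{ij}). \tag{18}
$$

The transfer function from $f_i$ to the outgoing signal $\eta_{ji}$ is

$$
G_i(p)=\frac{1+\gamma_{ji}p}{(1+p/w)P_{i,\ell}(p)}.
$$

It is stable and strictly proper, and its step response $h_i$ satisfies $h_i(0)=0$ and $h_i(\infty)=1$. All poles of $G_2$ lie to the left of its zero $-1/\gamma_{12}$. The Laplace transform $(G_2(p)-1)/p$ of $h_2-1$ therefore converges at that zero, which gives

$$
\int_0^\infty[h_2(t)-1]\,e^{t/\gamma_{12}}\,dt=\gamma_{12}>0.
$$

This is the classical overshoot caused by a slow zero [17, Ch. 4]. We conclude that $\sup h_2>1$, while $\sup h_1\ge1$.

For $\Theta>0$, let $\phi(t)=(-1)^k$ on $[k\Theta,(k+1)\Theta)$, $k\in\mathbb Z$. Let $\bar q_i$ be the periodic solution of the differential equation in (18) with $f_i=\phi$. Its outgoing signal is

$$
\bar\eta_i(t)=\int_0^\infty\dot h_i(\sigma)\phi(t-\sigma)\,d\sigma.
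$$

This function is continuous and satisfies $\bar\eta_i(t+\Theta)=-\bar\eta_i(t)$, so its range over a period is an interval $[-R_i,R_i]$. For each fixed $t\ge0$, dominated convergence gives $\bar\eta_i(t)\to2h_i(t)-1$ as $\Theta\to\infty$. Hence $\liminf R_1\ge1$ and $\liminf R_2>1$, and we can fix $\Theta$ with $R_1R_2\ge1$.

Set $q_1=R_2\bar q_1$ and $q_2=\bar q_2$ on the whole real line. Then $\eta_{12}=\bar\eta_2$ attains the value $R_2$, and $\eta_{21}=R_2\bar\eta_1$ attains the value $1$. Choose $d_{12},d_{21}\in[0,2\Theta)$ with $\eta_{12}(-d_{12})=R_2$ and $\eta_{21}(-d_{21})=1$, and define

$$
T_{ij}(t)=t-k\Theta+d_{ij},\qquad t\in[k\Theta,(k+1)\Theta).
$$

These delays lie in $[0,3\Theta)$, and $\eta_{ij}(t-T_{ij})=(-1)^k\eta_{ij}(-d_{ij})$. Thus $f_1=R_2\phi$ and $f_2=\phi$, so (18) holds. The function $q_2$ is periodic, and it is nonconstant because $\phi$ is. Hence $\dot q_2\not\to0$. ∎

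*Remark 2:* These delays are bounded and piecewise uniformly continuous, so they are admissible in [1]. For any $\ell$, the gains $\kappa_{1,r}=1$ and $\kappa_{2,r}=2$ for all $r$, with $\gamma_{ij}=1/\kappa_{i,0}$, give a counterexample to the relative-velocity case of [1, Theorem 3] as printed. Theorems 1 and 2 together show that a choice of gains guarantees consensus for all admissible graphs, delays, and initial conditions if and only if (11) holds for all $i\ne j$.

## IV. Conclusion

In the coordinates (13), reference dynamics of any order form a delayed averaging system whose input is linear in the tracking errors. Under Properties 1–4, uniformly rooted weights, bounded delays, and the gain inequality (11), consensus then follows from the Slotine–Li energy identity, Barbalat's lemma, and the estimate (4). This proves Theorems 1 and 2 of [1], and its Theorem 3 for every choice of gains for which that theorem holds.
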